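# How Many Units Must a Non-Selective Incompleteness Process Inspect?

Claude

*Autonomous unpublished manuscript*

## Abstract

How many units must one look at in order to discard data in an ignorable way? The conservative inference rule lets us ignore an incompleteness process that satisfies coarsening at random (CAR) on the data set as a whole. Such a process may have to inspect units that it then hides. This paper determines how many, for categorical data and CAR processes that treat the units symmetrically.

Let $T$ be the random number of units kept, and $\kappa$ the number of distinct values among them. Every such process can be run exactly by an algorithm that, on each data set, inspects at most $40\,T^{3/2}/\varepsilon^2$ units with probability at least $1-\varepsilon$. For IID data one can achieve $80\,T\sqrt\kappa/\varepsilon^2$, uniformly in the unknown chances. For fixed $\varepsilon$ both orders are optimal, the first when the sample space is large enough. The extremal process is a randomized form of quota sampling. It also shows that CAR, unlike optional stopping, does not guarantee reliable hold-out evaluation.

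**Keywords.** Incomplete data, coarsening at random, conservative inference rule, optional stopping, quota sampling, query complexity, empirical evaluation.

## 1 Introduction

Imagine that the curator of a large archive hands you $T$ records and withholds the rest. You are assured that the selection is ignorable: the probability of your receiving these records would have been the same whatever the withheld ones contained. You therefore update your beliefs as if the withheld records did not exist. How many of them may the curator have had to read?

A natural guess is none. The curator could draw a random sub-sample, or read records until a stopping rule is met and hand over all those read. Zaffalon [18, Sect. 4] treats sub-sampling as an *incompleteness process* (IP), and shows that units discarded without regard to their values drop out of the conservative inference rule. But the general model of [18, Sect. 2] asks less of a non-selective process. It requires only *coarsening at random* (CAR) on the entire data set, with no independence between units. The question above asks how far apart these two notions of non-selectivity are.

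That CAR goes beyond sequential observation is known. Robins and Gill [17] introduced the processes that observe variables one at a time and report everything observed, and showed that they form a proper subclass of the missing-at-random processes; see also [8]. The others must look at values and then conceal them. Later work characterizes CAR or missing-at-random processes algorithmically [7] and mechanistically [13]. I do not know of any bound in this literature on the amount of concealed inspection.

The closest quantitative results come from query complexity. The normalization that defines a CAR selection is a constraint in the partition bound of Jain and Klauck [10]. Under product distributions, a Boolean function can be computed with bounded error using a number of queries quadratic in that bound [6, 9], and for worst-case inputs a nearly quadratic gap does occur [1]. Those results assume no symmetry among the variables. Here the process treats all units alike, it must be reproduced exactly, and its cost is compared with the sub-sample actually delivered. The sharp exponent turns out to be $3/2$.

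Section 2 makes no assumption on how the complete data arise. It shows that every symmetric CAR process can be run, with probability at least $1-\varepsilon$, by inspecting $O(T^{3/2}/\varepsilon^2)$ units. Section 3 refines this to $O(T\sqrt\kappa/\varepsilon^2)$ for independent and identically distributed (IID) data, where $\kappa$ counts the distinct values kept. Neither bound involves the size of the archive. Section 4 proves a lower bound of the same order, for fixed $\varepsilon$ and for every possible composition of the sub-sample. Section 5 treats partially observed units and the role of symmetry. Finally, Section 6 shows that the failure of empirical evaluation, exhibited in [18, Sect. 6] for a non-CAR process, can occur under CAR as well.

## 2 Inspection in a General Setting

Sections 2.1 and 2.2 formulate the problem. Section 2.3 reduces it to a second-moment estimate, which is proved in Section 2.4.

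### 2.1 Units and Counts

A complete, or *ideal*, data set is a vector $d\in\mathcal D^N$, where $\mathcal D$ is finite. For $S\subseteq[N]:=\{1,\dots,N\}$, let $d_S$ be the restriction of $d$ to $S$. Its *count vector* $n(d_S)$ records how often each $y\in\mathcal D$ occurs in it.

For a count vector $n$, let $|n|:=\sum_y n_y$ and $n!:=\prod_y n_y!$, and let $\kappa(n)$ be the number of its non-zero entries. We write
$$a^{(j)}:=a(a-1)\cdots(a-j+1),\qquad m^{(n)}:=\prod_y m_y^{(n_y)},\qquad \theta^n:=\prod_y\theta_y^{n_y},$$
with $0^0=1$. Logarithms are natural, and $0<\varepsilon<1$ throughout.

### 2.2 Processes and Assumptions

A *selection process* is a conditional mass function $p(S|d)$. It shows the units in $S$ and leaves the others completely unobserved. Put $T:=|S|$ and $\kappa:=\kappa(n(d_S))$.

The process is *CAR* if $p(S|d)$ depends on $d$ only through $d_S$. This is Assumption (5) of [18], applied to whole units. The process is *symmetric* if $p(S|d)$ is unchanged when the same permutation of $[N]$ is applied to $S$ and to $d$.

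The two assumptions together say that $p(S|d)=w(d_S)$, where $w\ge0$ depends only on the count vector and
$$\sum_{S\subseteq[N]}w(d_S)=1\qquad\text{for every }d\in\mathcal D^N. \tag{1}$$
Such a process is fixed in Sections 2 and 3.

An *implementation* of $p$ is a randomized algorithm that knows $p$ but not $d$. It inspects units one at a time, possibly adaptively, and finally announces a set $S$ of inspected units. We require that $S$ have exactly the law $p(\cdot|d)$, for every $d$. The number of units inspected is denoted by $\tau$; computation is not counted.

Thus $T\le\tau\le N$. Optional stopping has $\tau=T$, and every process can be implemented with $\tau=N$.

### 2.3 An Exact Implementation

Put the units in uniformly random order, and let $A_M$ be the set of the first $M$. A given set of size $t$ lies in $A_M$ with probability
$$\pi_M(t):=M^{(t)}/N^{(t)}.$$
We need a standard eigenvalue bound for sampling without replacement, whose short proof is included.

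**Lemma 1.** *If $1\le M\le M'\le N$ and $g$ is real-valued, then*
$$\operatorname{Var}E[g(A_M)\,|\,A_{M'}]\le\frac{M}{M'}\operatorname{Var}g(A_M).$$

*Proof.* By iteration it suffices to take $M'=M+1$, and we may assume that $g$ sums to zero. Let $U_M$ map functions on $M$-sets to functions on $(M+1)$-sets by $(U_Mg)(B):=\sum_{A\subset B}g(A)$. Both $U_M$ and its adjoint preserve zero sums, and counting gives
$$U_M^*U_M=U_{M-1}U_{M-1}^*+(N-2M)I.$$
An operator and its adjoint have the same norm. Induction on $M$ therefore bounds the squared norm of $U_M$ on zero-sum functions by $\sum_{l=1}^M(N-2l)=M(N-M-1)$.

The conditional expectation is $U_Mg/(M+1)$. So its variance is at most $\operatorname{Var}g(A_M)$ times
$$\frac{M(N-M-1)}{(M+1)^2}\binom NM\Big/\binom N{M+1}=\frac{M(N-M-1)}{(M+1)(N-M)}\le\frac M{M+1}.\qquad\square$$

Let $h$ be a *budget*: a function on count vectors with $h(0)=0$ and $h(n)\ge|n|$. Group the count vectors with $1\le|n|\le N$ into the classes
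$$B_\ell:=\{n:\ 2^{\ell-1}<4h(n)\le2^\ell\},\qquad \ell\ge2.$$
For $\min(2^\ell,N)\le M\le N$, define
$$Z_\ell(M):=\sum_{S\subseteq A_M:\ n(d_S)\in B_\ell}\frac{w(d_S)}{\pi_M(|S|)}.$$
This is a Horvitz–Thompson estimate of the probability that the kept counts fall in $B_\ell$. Finally, let
$$V(d):=\sum_{\ell:\ 2^\ell\le N}\sigma_\ell^2,\qquad \sigma_\ell^2:=E\,[Z_\ell(2^\ell)^2],$$
where the expectation is over the random order.

The next lemma turns these estimates into an exact algorithm. Comparing unbiased estimates with a single uniform number is a device familiar from Bernoulli factories [12, 14].

**Lemma 2.** *For every budget $h$ and integer $\Lambda\ge1$, there is an implementation such that, for every $d$,*
$$P\big(\tau>8\Lambda\,h(n(d_S))\big)\le\tfrac12\sqrt{6V(d)/\Lambda}.$$

*Proof.* Put $M_\ell:=\min(N,\Lambda2^\ell)$ and draw $\zeta$ uniformly from $[0,1)$, independently of the order. The algorithm lays consecutive intervals on $[0,\infty)$.

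Before any inspection, it lays an interval of length $w(\emptyset)$ for the empty set. At stage $\ell=2,3,\dots$, it completes the inspection of $A_{M_\ell}$. It then lays an interval of length $w(d_S)/\pi_{M_\ell}(|S|)$ for each $S\subseteq A_{M_\ell}$ with $n(d_S)\in B_\ell$. As soon as an interval covers $\zeta$, it stops and announces the corresponding set. In that case $\tau\le8\Lambda h(n(d_S))$.

Let $a_S(d)$ be the probability that $S$ is announced in this way. It is at most the expected length laid for $S$, which is $w(d_S)$. If $\zeta$ is still uncovered after the last non-empty class, the algorithm inspects all of $d$ and announces $S$ with probability proportional to $w(d_S)-a_S(d)$. By (1), the overall law of $S$ is then exactly $p(\cdot|d)$.

The total length of all the intervals is $Z:=w(\emptyset)+\sum_\ell Z_\ell(M_\ell)$, and $EZ=1$. Hence the last step is needed with probability
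$$E(1-Z)^+=\tfrac12E|Z-1|\le\tfrac12\sqrt{\operatorname{Var}Z}.$$

The terms with $M_\ell=N$ are constant. For the others, note that $E[Z_\ell(M)|A_{M'}]=Z_\ell(M')$ when $M\le M'$. So for $\ell\le\ell'$, the Cauchy–Schwarz inequality and Lemma 1 give
$$\operatorname{Cov}\big(Z_\ell(M_\ell),Z_{\ell'}(M_{\ell'})\big)=\operatorname{Cov}\big(Z_\ell(M_{\ell'}),Z_{\ell'}(M_{\ell'})\big)\le\frac{2^{-(\ell'-\ell)/2}}{\Lambda}\,\sigma_\ell\sigma_{\ell'}.$$
Since $2\sigma_\ell\sigma_{\ell'}\le\sigma_\ell^2+\sigma_{\ell'}^2$ and $\sum_{j\in\mathbb Z}2^{-|j|/2}<6$, we obtain $\operatorname{Var}Z\le6V(d)/\Lambda$. $\square$

### 2.4 Derivation of the Bound

Expanding the square gives
$$E\,[Z_\ell(M)^2]=\sum_{S,S'}w(d_S)\,w(d_{S'})\,R_M(S,S'),\qquad R_M(S,S'):=\frac{\pi_M(|S\cup S'|)}{\pi_M(|S|)\,\pi_M(|S'|)}, \tag{2}$$
where both sets have their counts in $B_\ell$.

The factor $R_M$ is large when $S$ overlaps $S'$. To control it, we apply (1) to a different data set, in which the units of $S'$ have been copied many times. Duplication of entries is also how Chailloux [2] exploits symmetry, for a different problem.

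**Lemma 3.** *Let $|S'|=t'\ge1$ and $4t'\le M\le N$. For every $d$,*
$$\sum_{S:\ |S|\le t'}w(d_S)\,R_M(S,S')\le\exp(4t'^3/M^2).$$

*Proof.* Put
$$q:=\frac{t'(N-M)}{(M-t')(N-2t')},\qquad q_0:=\frac{t'(N-M)}{M(N-t')},\qquad b:=\frac{N-t'}{M-t'}.$$
Note that $q\le t'/(M-t')\le1/3$ and $b=1+(N-2t')q/t'$.

Define a random map $\varphi:[N]\to[N]$ that fixes every element of $S'$. Independently for each $i\notin S'$, let $\varphi(i)=i$ with probability $1-q$, and otherwise let $\varphi(i)$ be uniform on $S'$. Apply (1) to the data set $(d_{\varphi(i)})_{i\in[N]}$, retaining only the sets on which $\varphi$ is injective. Since $w$ depends only on counts, grouping these sets by their image gives
$$\sum_Sw(d_S)\prod_{i\in S}|\varphi^{-1}(i)|\le1. \tag{3}$$

Fix $S$ with $|S|=t\le t'$ and $|S\cap S'|=j$. With probability $(1-q)^{t-j}$, the map $\varphi$ fixes all of $S\setminus S'$. Given this, the product in (3) is $\prod_{i\in S\cap S'}(1+Y_i)$, where $Y_i$ counts the units sent to $i$ among the $N_0:=N-t'-t+j$ units outside $S\cup S'$. Its conditional expectation is
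$$\sum_{r=0}^j\binom jrN_0^{(r)}(q/t')^r\ge b^j,$$
because $N_0^{(r)}\ge(N-2t')^r$ for $r\le j$. Taking expectations in (3) therefore yields
$$\sum_{S:\ |S|\le t'}w(d_S)\,(1-q)^{|S\setminus S'|}\,b^{|S\cap S'|}\le1. \tag{4}$$

On the other hand,
$$R_M(S,S')=\prod_{l=0}^{t-j-1}\Big(1-\frac{t'(N-M)}{(M-l)(N-t'-l)}\Big)\prod_{l=t-j}^{t-1}\frac{N-l}{M-l}\le(1-q_0)^{t-j}\,b^j.$$
Moreover $q_0=q\,(1-\frac{t'}M)(1-\frac{t'}{N-t'})\ge q\,(1-\frac{2t'}M)$, since $N\ge M$. Hence
$$\frac{1-q_0}{1-q}\le1+\frac{2t'}M\cdot\frac q{1-q}\le1+\frac{2t'}M\cdot\frac{t'}{M-2t'}\le1+\frac{4t'^2}{M^2}.$$
So $R_M(S,S')$ is at most $(1+4t'^2/M^2)^{t'}$ times the coefficient of $w(d_S)$ in (4). $\square$

We can now state the first main result.

**Theorem 4 (General inspection theorem).** *Every symmetric CAR selection process has, for each $\varepsilon$, an implementation such that for every data set $d$,*
$$P\big(\tau\le40\,\varepsilon^{-2}\,T^{3/2}\big)\ge1-\varepsilon.$$

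*Proof.* Take $h(n):=|n|^{3/2}$. The sum in (2) is at most twice its part with $|S|\le|S'|$. If $n(d_{S'})\in B_\ell$, then $M=2^\ell$ satisfies $M\ge4|S'|^{3/2}$. Lemma 3 thus gives
$$\sigma_\ell^2\le2e^{1/4}\sum_{S':\ n(d_{S'})\in B_\ell}w(d_{S'}).$$
By (1), $V(d)\le2e^{1/4}<8/3$. Apply Lemma 2 with $\Lambda:=\lceil4/\varepsilon^2\rceil\le5/\varepsilon^2$. $\square$

## 3 Inspection in an IID Setting

Assume now that the ideal units are IID with an unknown vector of chances $\theta$. The selection process still acts on the whole data set. We show that repeated values in the sub-sample make it cheaper to produce.

Writing $w(n)$ for the weight of a count vector, we have
$$P_\theta\big(n(d_S)=n\big)=c_n\theta^n,\qquad c_n:=w(n)\,N^{(|n|)}/n!.$$
The factor $c_n$ cancels in Bayes' rule, which is why the selection may be ignored. The estimates below rest on the identity
$$\sum_nc_n\theta^n=1\qquad\text{for every probability vector }\theta. \tag{5}$$

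Fix $\theta$. For the analysis we may delete from $\mathcal D$ the values of chance zero, so that all $\theta_y>0$. Define
$$\rho(n):=\sum_y\frac{n_y}{\max(1,|n|\theta_y)}.$$
Lemma 6 will replace the factor $t'^3$ of Lemma 3 by $t'^2\rho$, and Lemma 7 will compare $\rho$ with $\kappa$.

For $0<s<1$, let $\gamma_s:=e^{-s}/(1-s)\ge1$. Observe that, for $k>0$,
$$\int_{(1-s)k}^k\log\frac{v}{(1-s)k}\,dv=k\log\gamma_s. \tag{6}$$
We start with an inequality akin to the binomial–Poisson density-ratio bounds of [5].

**Lemma 5.** *For integers $r,k\ge0$ and reals $a>0$ and $0<s<1$,*
$$f(a):=\sum_j\binom rjk^{(j)}a^j\le\gamma_s^k\Big(1+\frac{ak(1-s)}{1-\min(a,s)}\Big)^r.$$

*Proof.* If $a\ge s$, or $rk=0$, this follows from $k^{(j)}\le k^j$. So let $a<s$ and $r,k\ge1$.

For $0<\alpha\le a$, let $J$ have probabilities $P_j$ proportional to $\binom rjk^{(j)}\alpha^j$. Its mean $\mu=\mu(\alpha)=\alpha f'(\alpha)/f(\alpha)$ increases strictly and continuously from $0$. From $(j+1)P_{j+1}=\alpha(r-j)(k-j)P_j$ we obtain
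$$\mu=\alpha E[(r-J)(k-J)],\qquad E[J(J-1)]=\alpha E[J(r-J)(k-J)]\le\mu^2.$$
The inequality holds because $(r-j)(k-j)$ decreases on the range of $J$. Thus $\operatorname{Var}J\le\mu$, and $\mu\le\alpha[(r-\mu)(k-\mu)+\mu]$. Rearranging,
$$\frac1\alpha\le\frac{(r-\mu)(k-\mu)}{(1-a)\,\mu}.$$

Let $\alpha(v)$ be the inverse of $\mu(\cdot)$, and put $x:=(1-s)k$ and $b:=ax/(1-a)$. By Fubini's theorem,
$$\log f(a)=\int_0^a\frac{\mu(\alpha)}\alpha\,d\alpha=\int_0^{\mu(a)}\log\frac a{\alpha(v)}\,dv\le\int_0^{\mu(a)}\log\frac{b(r-v)}v\,dv+\int_0^{\mu(a)}\log\frac{k-v}x\,dv.$$
The first integral on the right is largest when its upper limit is $rb/(1+b)$, where it equals $r\log(1+b)$. The second is largest when its upper limit is $k-x$, where it equals $k\log\gamma_s$ by (6). $\square$

**Lemma 6.** *Let $|n'|=t'\ge1$ and $M\ge4t'$. Let $Y$ be multinomial with $M-t'$ trials and chances $\theta$. Then*
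$$\sum_{n:\ 1\le|n|\le t'}c_n\,\frac{E\,(n'+Y)^{(n)}}{M^{(|n|)}}\le\frac43\exp\Big(\frac{3t'^2\rho(n')}{M^2}\Big).$$

*Proof.* Fix $n$ with $1\le|n|=t\le t'$. Put $s:=t/M\le1/4$ and $u:=1-t'/M\ge3/4$. Vandermonde's identity and the factorial moments of $Y$ give
$$E\,(n'+Y)^{(n)}=\sum_{0\le j\le n}(M-t')^{(t-|j|)}\prod_y\binom{n_y}{j_y}(n'_y)^{(j_y)}\theta_y^{n_y-j_y}. \tag{7}$$

For integers $k\ge1$ and $r\ge0$ we have
$$k^{(r)}\le(1-s)^{-1}\gamma_s^k\,\big((1-s)k\big)^r.$$
Indeed, in the sum $\sum_{l<r}\log\frac{k-l}{(1-s)k}$ the term $l=0$ is $-\log(1-s)$, and the other positive terms add up to at most the integral (6). The opposite comparison of sum and integral gives $M^{(t)}\ge\gamma_s^M(M-t)^t$. Since $(1-s)(M-t')=u(M-t)$, it follows that
$$\frac{(M-t')^{(t-|j|)}}{M^{(t)}}\le\frac43\,\gamma_s^{-t'}\,u^{t-|j|}\,(M-t)^{-|j|}.$$

After this substitution the sum in (7) factorizes over $y$. Apply Lemma 5 to each factor, with $r=n_y$, $k=n'_y$ and $a_y:=1/(u\theta_y(M-t))$. The powers of $\gamma_s$ cancel, leaving
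$$\frac{E\,(n'+Y)^{(n)}}{M^{(t)}}\le\frac43\prod_y\Big(u\theta_y+\frac{n'_y}{M(1-\eta_y)}\Big)^{n_y},\qquad\eta_y:=\min(a_y,s).$$
Now $\eta_y\le1/4$, so $1/(1-\eta_y)\le1+4\eta_y/3$. Also
$$\eta_y\le\min\Big(\frac{16}{9M\theta_y},\frac{t'}M\Big)\le\frac{16\,t'}{9M\max(1,t'\theta_y)}.$$
The base of the $y$-th factor is therefore at most
$$v_y:=u\theta_y+\frac{n'_y}M\Big(1+\frac{3t'}{M\max(1,t'\theta_y)}\Big).$$

The vector $v$ does not depend on $n$, and its entries sum to $|v|=1+3t'\rho(n')/M^2$. Applying (5) to $v/|v|$ gives $\sum_{|n|\le t'}c_nv^n\le|v|^{t'}$, which proves the claim. $\square$

**Lemma 7.** *Let $W(n):=\exp\big(\rho(n)-\frac72\kappa(n)\big)$. Then $\sum_nc_n\theta^n\,W(n)\le1$.*

*Proof.* For every non-negative vector $z$,
$$\sum_nc_n\theta^n\prod_yz_y^{n_y}\,e^{-|n|\theta_y(z_y-1)}\le1. \tag{8}$$
For $z=0$ this says $c_0\le1$. Otherwise put $\bar z:=\sum_y\theta_yz_y$, apply (5) to the vector $(\theta_yz_y/\bar z)_y$, and use $\bar z\le e^{\bar z-1}$.

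Average (8) over independent variables $z_y$ that equal $1$ with probability $1/2$, equal $e$ with probability $1/(2e)$, and equal $0$ otherwise. Since $Ez_y=1$, a factor with $n_y=0$ has mean at least $1$, by Jensen's inequality. With $\lambda:=|n|\theta_y$, a factor with $n_y\ge1$ has mean
$$\frac12+\frac{e^{n_y-(e-1)\lambda}}{2e}\ge\frac{e^{\max(0,\;n_y-(e-1)\lambda)}}{2e}\ge\exp\Big(\frac{n_y}{\max(1,\lambda)}-e-\log2\Big).$$
It remains to note that $e+\log2<7/2$. $\square$

**Theorem 8 (IID inspection theorem).** *Every symmetric CAR selection process has, for each $\varepsilon$, an implementation such that for IID ideal data with any chances $\theta$,*
$$P_\theta\big(\tau\le80\,\varepsilon^{-2}\,T\sqrt\kappa\big)\ge1-\varepsilon.$$

*Proof.* Take $h(n):=|n|\sqrt{\kappa(n)}$, which does not involve $\theta$. Let $M=2^\ell\le N$, and let $m$ be the count vector of the units in $A_M$. Then
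$$Z_\ell(M)=\sum_{n\in B_\ell}c_n\,\frac{m^{(n)}}{M^{(|n|)}}.$$
The vector $m$ is multinomial. So for any function $g$, and with $Y$ as in Lemma 6,
$$E_\theta\big[m^{(n')}g(m)\big]=M^{(|n'|)}\,\theta^{n'}\,E\,g(n'+Y).$$
Bound $Z_\ell(M)^2$ by twice the sum over pairs with $|n|\le|n'|$, and apply this identity and Lemma 6. Since $M^2\ge16|n'|^2\kappa(n')$ on $B_\ell$, summing over $\ell$ gives
$$E_\theta V\le\frac83\sum_{n'\ne0}c_{n'}\theta^{n'}\exp\Big(\frac{3\rho(n')}{16\,\kappa(n')}\Big).$$

For $\kappa\ge1$ we have $\rho/\kappa\le\frac72+\log\max(1,W)$. Lemma 7 and Jensen's inequality then yield
$$E_\theta V\le\tfrac83\,e^{21/32}\,2^{3/16}<6.$$
Average the bound of Lemma 2 over the data, using Jensen's inequality again. The budget is exceeded with probability at most $3/\sqrt\Lambda$. Take $\Lambda:=\lceil9/\varepsilon^2\rceil\le10/\varepsilon^2$. $\square$

The bound is uniform in $\theta$. It therefore holds with lower probability at least $1-\varepsilon$ under any set of priors for $\theta$.

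For comparison, the finite de Finetti bounds [4] make $t$ draws without replacement from $M$ units close to IID draws once $M\gg t\cdot\min(t,|\mathcal D|)$. Since $\kappa\le\min(T,|\mathcal D|)$, Theorem 8 needs at most the square root of the second factor.

## 4 Can We Inspect Fewer Units?

Fix a count vector $n$ with $|n|=t\ge1$, let $N>t$, and put $\theta_*:=n/t$. The *quota process* for $n$ keeps each set with counts $n$ with probability
$$w(n):=\frac{n!}{N^t\,\theta_*^n},$$
and keeps the entire data set with the remaining probability.

This is well defined. If $d$ has counts $m$, the sets with counts $n$ have total probability
$$\frac{m^{(n)}}{N^t\theta_*^n}\le\frac{(m/N)^n}{\theta_*^n}\le1,$$
because $\theta_*$ maximizes $\theta^n$. The process is symmetric. It is also CAR, as the probability of keeping everything may depend on everything. For IID data,
$$P_\theta(T=t)=\frac{N^{(t)}}{N^t}\cdot\frac{\theta^n}{\theta_*^n},\qquad\text{so that}\qquad P_{\theta_*}(T=t)\ge1-\frac{t^2}{2N}. \tag{9}$$

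Thus, when the chances are $\theta_*$ and $N$ is large, a non-selective process can almost always deliver a sub-sample with exactly the prescribed composition. But (9) also shows that in doing so it performs a goodness-of-fit test. We bound the cost of that test by the paired-perturbation argument of Paninski [15].

**Theorem 9 (Quota theorem).** *Let $|n|=t\ge1$ and $N\ge2t^2/\varepsilon$. For IID ideal data with chances $\theta_*=n/t$, every implementation of the quota process for $n$ satisfies*
$$P_{\theta_*}\Big(n(d_S)=n\ \text{ and }\ \tau>\frac{\varepsilon}{12\log(3/\varepsilon)}\,T\sqrt\kappa\Big)\ge1-\varepsilon.$$

*Proof.* Put $L:=4\log(3/\varepsilon)$, $k:=\lfloor\kappa(n)/2\rfloor$ and $M:=\lfloor\varepsilon t\sqrt{\kappa(n)}/(3L)\rfloor$. By (9), $P_{\theta_*}(T=t)\ge1-\varepsilon/4$. It suffices to show that the event $F:=\{T=t,\ \tau\le M\}$ has probability at most $2\varepsilon/3$ under $\theta_*$.

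If $k<L$, then $\kappa(n)<3L$ and $M<t$, so $F$ is impossible. Assume $k\ge L$; in particular $\kappa(n)\le3k$.

Choose $k$ disjoint pairs in the support of $n$. For the $j$-th pair $(y,y')$, define $\delta_j>0$ by $\delta_j^2(1/n_y+1/n_{y'})=L/k$. Then $\delta_j<\min(n_y,n_{y'})$. Given signs $\xi\in\{-1,1\}^k$, set $x_y:=\xi_j\delta_j/n_y$ and $x_{y'}:=-\xi_j\delta_j/n_{y'}$, and set $x=0$ outside the pairs. We have
$$|x_y|<1,\qquad\sum_yn_yx_y=0,\qquad\sum_yn_yx_y^2=L.$$
So $\theta_{\xi,y}:=\theta_{*,y}(1+x_y)$ defines a probability vector. Since $\log(1+x)\le x-x^2/4$ for $|x|<1$, formula (9) gives
$$P_{\theta_\xi}(F)\le P_{\theta_\xi}(T=t)\le e^{-L/4}=\varepsilon/3.$$

Whichever units the algorithm chooses, the successive values that it sees are IID. Extend this sequence by fresh draws if it stops early. The event $F$ is determined by the first $M$ values and the internal randomness of the algorithm.

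Let $Q_0$ be the law of these $M$ values under $\theta_*$, and $Q_1$ their law under $\theta_\xi$ averaged over uniform $\xi$. With $\xi'$ an independent copy of $\xi$,
$$1+\chi^2(Q_1\|Q_0)=E\Big(1+\frac L{kt}\sum_j\xi_j\xi'_j\Big)^M\le\cosh\Big(\frac{ML}{kt}\Big)^k\le\exp\Big(\frac{M^2L^2}{2kt^2}\Big)\le e^{\varepsilon^2/6}.$$
The total variation distance between $Q_0$ and $Q_1$ is thus at most $\frac12\sqrt{\varepsilon^2/3}<\varepsilon/3$. Hence $P_{\theta_*}(F)\le2\varepsilon/3$. $\square$

So the order $T\sqrt\kappa$ of Theorem 8 is attained at every count vector. For Theorem 4, take $|\mathcal D|\ge t$ and let $n$ consist of $t$ ones. By averaging, every implementation then has a data set on which, with probability at least $1-\varepsilon$, it keeps $t$ units and inspects more than $\varepsilon t^{3/2}/(12\log(3/\varepsilon))$.

The variable size of the sub-sample is essential here. If a symmetric CAR process never keeps more than $t\le N$ units, then $t$ inspections suffice. Indeed, by (5) and the completeness of the multinomial family, $\sum_nc_nm^{(n)}/t^{(|n|)}=1$ for every count vector $m$ of size $t$. If we set $M_\ell=t$ at all stages of Lemma 2, the intervals then always cover $[0,1)$ exactly.

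## 5 A Note on More General Processes

**Partially observed units.** Suppose a symmetric CAR process reports a set $o_i\ni d_i$ for each unit, as happens with missing attribute values. Let $S:=\{i:o_i\ne\mathcal D\}$. For each report $o$ with a given $S$, the probability $p(o|d)$ depends on $d$ only through $d_S$. Hence $S$ is itself a symmetric CAR selection, and $o$ can be generated from $d_S$ without further inspection.

Theorems 4 and 8 therefore apply. Now $T$ counts the units that are not completely unobserved, and $\kappa$ their distinct ideal values.

**Asymmetric processes.** Any CAR selection becomes symmetric if it is applied after a random shuffle of the units. When the ideal data are exchangeable, the shuffle does not change the law of the kept counts. So that law can be reproduced, for *every* CAR selection, within the bound of Theorem 4 for exchangeable data and of Theorem 8 for IID data.

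For exact implementation on each data set, however, symmetry cannot be dropped from Theorem 4. By [1], there are Boolean functions with randomized query complexity $t^{2-o(1)}$ that are constant on the cells of a partition of $\{0,1\}^N$ into subcubes, each fixing at most $t$ coordinates. Showing the coordinates fixed by the cell that contains $d$ is a CAR selection with $T\le t$. An implementation as in Theorem 4, with $\varepsilon=1/3$, would compute such a function with bounded error from $O(t^{3/2})$ queries.

## 6 On Empirical Evaluations under CAR

Concealed inspection leaves the likelihood intact, but it can affect other statistical procedures.

Let $\mathcal D=\mathcal C\times\mathcal X$, where $\mathcal C$ is a set of at least two classes and $\mathcal X$ a set of attribute values. Let the ideal data be IID, and fix $\beta,\delta\in(0,1)$. Split the kept units uniformly at random into a test set of size $\lceil\beta T\rceil$ and a learning set. An algorithm infers a classifier from the counts of the learning set. Let $\widehat{\mathrm{acc}}$ be its accuracy on the test set, and $\mathrm{acc}$ its chance of classifying a new ideal unit correctly.

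**Proposition 10.**

*(a) If the selection has an implementation with $\tau=T$, then for every $\theta$, every learning algorithm and every $t\ge1$,*
$$P_\theta\big(T\ge t,\ |\widehat{\mathrm{acc}}-\mathrm{acc}|>\delta\big)\le\frac{2e^{-2\beta\delta^2t}}{1-e^{-2\beta\delta^2}}.$$

*(b) Let $\theta$ be uniform, $t:=|\mathcal D|$ and $N\ge2t^2/\varepsilon$. There are a symmetric CAR selection and a learning algorithm for which $\mathrm{acc}=1/|\mathcal C|$ always, while*
$$P_\theta\big(T=t,\ \widehat{\mathrm{acc}}\ge1-\delta\big)\ge1-\varepsilon-|\mathcal C|\beta/\delta.$$

*Proof.* (a) The kept values are the first $T$ terms of an IID sequence. For each fixed $r$, split the first $r$ terms at random. Hoeffding's inequality, conditional on the learning set, bounds the probability of a deviation by $2e^{-2\beta\delta^2r}$. Sum over $r\ge t$.

(b) Use the quota process that asks for one unit of each value. For each $x$, predict a class that does not occur with $x$ in the learning set, if there is one. The class is uniform and independent of the attribute, so $\mathrm{acc}=1/|\mathcal C|$.

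When the quota is delivered, a test unit can be misclassified only if another test unit has the same $x$. This has probability at most
$$(|\mathcal C|-1)\,\frac{\lceil\beta t\rceil-1}{t-1}\le|\mathcal C|\beta.$$
Markov's inequality and (9) complete the proof. $\square$

Fix a small $\beta$ and let $|\mathcal X|$ grow. The bound in (a) tends to zero. In (b), an arbitrarily large test set still reports, with high probability, nearly perfect accuracy for a classifier that is no better than guessing.

That balanced samples can bias cross-validation is well known [11, 16]. The point here is that the balancing can be done by a process that satisfies CAR exactly, so that the traditional updating rule remains justified for it [3, 18].

## 7 Conclusions

Imposed on a whole data set, CAR allows a process to read many units and to keep a hand-picked few. For symmetric processes, this paper has determined how much reading can be necessary. At any fixed confidence level, the order is $T^{3/2}$ for arbitrary data on large sample spaces, and $T\sqrt\kappa$ for IID data. On a fixed sample space with IID data, a constant multiple of the units kept therefore suffices. On a large one, almost everything that the process reads may have to be concealed.

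Some questions remain open. The upper and lower bounds do not match in their dependence on $\varepsilon$. The upper bounds are not bounds on the expected cost, since with probability up to $\varepsilon$ the algorithm reads the entire data set. Finally, I have not determined whether the order $T\sqrt\kappa$ can be achieved on every fixed data set.
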